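\documentclass{article}
\usepackage{microtype,fullpage,times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\def\reals{{\mathbb R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\e{\mathbf{e}}
\def\g{\mathbf{g}}
\newcommand{\ftil}{\tilde{f}}
\newcommand{\xbar}{\bar{\mathbf{x}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{How Many Restarts Does the Polyak Step Size Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Polyak step size uses the optimal value of the objective. Hazan and Kakade showed that a lower bound suffices: if it is off by $R$ times the target accuracy, then $O(\log R)$ restarts and a factor $O(\log R)$ more steps recover the same rates. This note determines what the restarts buy. With $k$ restarts, the optimal overhead for gradient descent is $\Theta\big((k+1)(\log R/\log\log R)^{1/(k+1)}\big)$, until it levels off at $\Theta(\log\log R)$. One algorithm attains this in all four standard convex regimes. The lower bound holds for every deterministic rule for choosing nonnegative step sizes, given exact values and gradients.
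\end{abstract}

\section{Introduction}

When the optimal value of a convex function is known, the step size of Polyak \cite{polyak} makes gradient descent adapt to the Lipschitz constant, the smoothness and the strong convexity at once. This was shown by Hazan and Kakade \cite{HK}, who also gave a version that needs only a lower bound $\ftil$ on the optimal value. Let $R$ be the error of $\ftil$ divided by the target accuracy. Their method runs gradient descent $O(\log R)$ times, and each run starts again from the initial point.

Is going back necessary, and what is each return worth? To make the question precise, consider methods of the form
\begin{equation}\label{eq:gd}
\x_{t+1}=\x_{\pi(t)}-\eta_t\nabla f(\x_{\pi(t)}),\qquad \eta_t\ge0,\quad \pi(t)\le t .
\end{equation}
A step with $\pi(t)<t$ is a \emph{restart}. A \emph{step size rule} chooses $\eta_t$, $\pi(t)$ and finally an output point as arbitrary deterministic functions of its input and of all values and subgradients seen at the iterates. The output need not be an iterate. The \emph{overhead} of a rule is the factor by which its number of steps exceeds that of the exact Polyak method, for the same guarantee.

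Earlier work addresses the two extremes, with $R$ measuring uncertainty in the initial distance. Carmon and Hinder \cite{CH22} obtain a doubly logarithmic overhead by bisecting over restarted runs. Without restarts, DoG \cite{dog} and Prodigy \cite{prodigy} have guarantees whose overhead is at least logarithmic. As for lower bounds, those of \cite{CH24} rely on stochastic gradients. The deterministic bound in \cite{prodigy} concerns methods whose iterates grow at most exponentially, and applies for only $O(\log R)$ steps; longer horizons are left there as an open problem. Recent lower bounds for smooth gradient descent, such as \cite{MC}, concern predetermined schedules.

{\bf This work:} We find the optimal overhead for every number of restarts, up to absolute constants (Table~\ref{tab}). A single uninterrupted trajectory already improves on the $\log R$ of \cite{HK}, and one restart takes the square root of what remains. No number of restarts gets below $\log\log R$. The lower bounds hold for arbitrarily long horizons, which answers the question of \cite{prodigy} for gradient descent.

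The lower bound is specific to \eqref{eq:gd}. It does not cover randomized rules, or methods that combine several gradients in one step, such as momentum and the bundle methods of \cite{JTZ}. Our constants are large and have not been optimized.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c|c}
restarts & $0$ & $1$ & $k\le\log\log R-1$ & unlimited\\ \hline
overhead & $\frac{\log R}{\log\log R}$ & $\sqrt{\frac{\log R}{\log\log R}}$ & $(k+1)\big(\frac{\log R}{\log\log R}\big)^{1/(k+1)}$ & $\log\log R$
\end{tabular}
\caption{The optimal overhead of gradient descent when only a lower bound on the optimal value is known. Every entry is both an upper and a lower bound.}\label{tab}
\end{table}

\section{Convexity Preliminaries}

Let $f:\reals^d\to\reals$ be convex with a minimizer $\x^\star$, and let $f^\star=f(\x^\star)$. Logarithms are in base two. We write:
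\begin{itemize}
\item $h_t=f(\x_t)-f^\star$ and $d_t=\|\x_t-\x^\star\|$.
\item $\nabla_t$ for the subgradient that the oracle returns at $\x_t$.
\item $p_t=h_t/\|\nabla_t\|$ for the length of the exact Polyak step.
\item $v_t=\langle\nabla_t,\x_t-\x^\star\rangle/\|\nabla_t\|$. By convexity, $v_t\ge p_t\ge0$.
\item $G$ for a bound on the norms of all subgradients in the ball $\|\x-\x^\star\|\le d_0$. Nothing is assumed about their size outside this ball.
\end{itemize}
We use the standard inequalities for $\alpha$-strongly convex and for $\beta$-smooth convex functions, respectively \cite[Section 2.1]{nesterov}:
\begin{equation}\label{eq:std}
\tfrac\alpha2d_t^2\le h_t\le\tfrac1{2\alpha}\|\nabla_t\|^2,\qquad\qquad
\tfrac1{2\beta}\|\nabla_t\|^2\le h_t\le\tfrac\beta2d_t^2 .
\end{equation}
If $\Delta\x$ and $\Delta\g$ are the differences of two points and of their gradients, then in the same two cases
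\begin{equation}\label{eq:mono}
\langle\Delta\g,\Delta\x\rangle\ge\alpha\|\Delta\x\|^2,\qquad\qquad
\langle\Delta\g,\Delta\x\rangle\ge\|\Delta\g\|^2/\beta .
\end{equation}

A \emph{step of length $\ell$} from $\x_t$ uses $\eta=\ell/\|\nabla_t\|$. It ends at a distance $d_+$ from $\x^\star$ given by
\begin{equation}\label{eq:step}
d_+^2=d_t^2-2\ell v_t+\ell^2 .
\end{equation}
The next lemma is a standard tool for normalized subgradient methods \cite[Section 3.2]{nesterov}.

\begin{lemma}\label{lem:v}
Let $\omega\le d_0$. Suppose that $v_t\le\omega$, or that $p_t\le\omega$ and $d_t\le d_0$. Then $h_t\le G\omega$. If $f$ is $\beta$-smooth, then also $h_t\le2\beta\omega^2$.
\end{lemma}
\begin{proof}
If $v_t\le\omega$, let $\x'=\x^\star+v_t\nabla_t/\|\nabla_t\|$. Then $\langle\nabla_t,\x'-\x_t\rangle=0$, so $f(\x_t)\le f(\x')\le f^\star+Gv_t$. In the other case, $h_t=p_t\|\nabla_t\|\le G\omega$. In both cases smoothness gives $h_t\le\omega\|\nabla_t\|\le\omega\sqrt{2\beta h_t}$.
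\end{proof}

Both of our bounds rest on the numbers
\[
A(n,u)=\sum_{i=0}^u\binom ni,\qquad A(n,u)=A(n-1,u)+A(n-1,u-1),\qquad A(0,u)=A(n,0)=1 .
\]
In the classical egg-dropping puzzle, $A(n,u)$ is the number of thresholds that can be told apart with $n$ drops and $u$ eggs \cite{eggs}.

\section{Main Results}

The benchmark is the bound given in \cite{HK} for $T$ exact Polyak steps,
\[
B_T=\min\left\{\frac{Gd_0}{\sqrt T},\ \frac{2\beta d_0^2}{T},\ \frac{G^2}{\alpha T},\ \beta d_0^2\Big(1-\frac\alpha{2\beta}\Big)^T\right\},
\]
where a term is omitted if $f$ lacks the corresponding property. For $R\ge2^{16}$ and a budget of $k\ge0$ restarts, define
\[
\Lambda=\log R,\qquad w=\min\{k+1,\lfloor\log\Lambda\rfloor\},\qquad
P=w\Big(\frac{\Lambda}{\log\Lambda}\Big)^{1/w}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Given $\x_0$, $T\ge1$, $k$, $R$ and $\ftil\le f^\star$, run Algorithms~\ref{alg:scale}, \ref{alg:sc} and \ref{alg:lin} in succession. Together they take $O(TP)$ steps, at most $k$ of which are restarts. The iterate $\xbar$ of smallest value satisfies
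\[
f(\xbar)-f^\star\le\max\Big\{B_T,\ \frac{f^\star-\ftil}{R}\Big\}.
\]
\end{theorem}

The error is thus at most $B_T$ whenever $R\ge(f^\star-\ftil)/B_T$. The input $R$ plays the role of the number of epochs in \cite{HK}. None of $G,\alpha,\beta,d_0$ is needed.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $R_0$ with the following property. Let $R\ge R_0$, $T\ge100$ and $k\ge0$. Consider a step size rule that takes at most $N\le10^{-6}\,TP$ steps, at most $k$ of which are restarts. Then there are a convex $2$-Lipschitz function $f$ on $\reals^{2N+3}$, a subgradient oracle for it, and a bound $\ftil\le f^\star$ such that, with $B_T=2d_0/\sqrt T$, the output $\xbar$ satisfies
\[
f(\xbar)-f^\star>2B_T\qquad\text{although}\qquad f^\star-\ftil\le R\,B_T .
\]
This holds even if the rule is also told the Lipschitz constant and an interval $[\rho,R\rho]$ containing $d_0$.
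\end{theorem}

The reason for the trade-off is that the two ways of misjudging the scale have different costs. Steps that are too short waste about $T$ iterations. Steps that are too long leave the iterate so far away that only a restart brings it back. Each overshoot therefore breaks an egg. Overshooting by a small power of $P$ can still be repaired within the budget, which accounts for the denominator $\log\log R$.

The algorithms use the parameters
\begin{gather*}
K=2^{\lceil(\log\Lambda)/(8w)\rceil},\qquad M=400T,\qquad M'=2048K^4T,\\
J=\lceil\log_K(R+1)\rceil,\qquad J'=\lceil1+2\log(R+1)\rceil,\qquad H=\lceil\log J'\rceil .
\end{gather*}
Note that $K\ge2$. Let $n_0$ be the least $n$ with $A(n,w)\ge J+1$. A \emph{safe step} is a damped Polyak step, of length
\[
q_t=\frac{f(\x_t)-\ftil}{(R+1)\|\nabla_t\|}.
\]
Each algorithm starts where the previous one ended, and everything stops if a zero subgradient is returned. As in \cite{CH22}, we use the distance travelled to certify that a step size is too small.

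\begin{algorithm}[t]
\caption{Scale search with $k$ restarts}\label{alg:scale}
\begin{algorithmic}[1]
\STATE Take $M$ safe steps from $\x_0$. Let $q=\min_{t<M}q_t$, and make $\x_M$ the checkpoint.
\STATE Set $r_0=\max\{q\sqrt M,\ \frac12\|\x_M-\x_0\|\}$, $r_m=K^mr_0$ and $(i,j,n,u)=(-1,J,n_0,w)$.
\WHILE{$j-i>1$}
\STATE Set $m=\min\{i+A(n-1,u-1),\ j-1\}$, and then $n\leftarrow n-1$.
\STATE \emph{Test $m$:} from the checkpoint, take up to $M$ steps of length $r_m/\sqrt M$. The test \emph{escapes}, and halts, as soon as one of its points (the first and last included) is farther than $4r_m$ from $\x_0$.
\STATE If it escapes, set $i\leftarrow m$ and make its last point the checkpoint. Otherwise set $j\leftarrow m$ and $u\leftarrow u-1$.
\ENDWHILE
\STATE Set $r=r_j$. From the end of the last test, take $K^2M$ steps of length $r/(K\sqrt M)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
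\caption{Bisection over decaying schedules, without restarts}\label{alg:sc}
\begin{algorithmic}[1]
\STATE Set $\bar\ell=r/K$, $c_m=2^m\cdot32K^3Tq/(R+1)$ and $(i,j)=(0,J')$.
\WHILE{$j-i>1$}
\STATE Set $m=\lfloor(i+j)/2\rfloor$ and $c=c_m$. Let $\y_1$ be the current point.
\STATE For $t=1,\dots,2M'-1$, obtain $\y_{t+1}$ from $\y_t$ by a step of length $\min\{\bar\ell,\ 2c/(t+1)\}$.
\STATE Call $c$ \emph{low} if $\|\y_t-\y_{M'}\|>4c/\sqrt{M'}$ for some $t\in[M',2M']$.
\STATE If $c$ is low, set $i\leftarrow m$. Otherwise set $j\leftarrow m$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Curvature tracking, without restarts}\label{alg:lin}
\begin{algorithmic}[1]
\STATE After each step, compute $b=\|\Delta\g\|^2/\langle\Delta\g,\Delta\x\rangle$ for that step. Halt if the denominator is zero.
\STATE Take one safe step and set $\eta=1/(2b)$.
\STATE Repeat $30KHT$ times: take a step with step size $\eta$, and if $\eta b>1$ set $\eta\leftarrow1/(2b)$.
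\end{algorithmic}
\end{algorithm}

\subsection{Analysis: the upper bound}

Until the end of this subsection we assume, for contradiction, that every iterate satisfies
\begin{equation}\label{eq:bad}
h_t>\max\{B_T,\ (f^\star-\ftil)/R\}.
\end{equation}
Then $h_t\le f(\x_t)-\ftil\le(R+1)h_t$. Together with \eqref{eq:step}, this shows that a safe step satisfies
\begin{equation}\label{eq:safe}
\frac{p_t}{R+1}\le q_t\le p_t,\qquad d_+^2\le d_t^2-q_tp_t\le d_t^2-q_t^2 .
\end{equation}
The first lemma handles the first two terms of $B_T$.

\begin{lemma}\label{lem:scale}
Under \eqref{eq:bad}, Algorithm~\ref{alg:scale} ends with $r\le Kd_0$, at distance at most $2Kd_0$ from $\x^\star$. One of its iterates $\x_\tau$ satisfies
\[
h_\tau\le\min\Big\{\frac{Gd_0}{2\sqrt T},\ \frac{\beta d_0^2}{2T}\Big\}.
\]
If $r<d_0/16$, this iterate can be chosen with $d_\tau\ge3d_0/4$.
\end{lemma}
\begin{proof}
By \eqref{eq:safe}, $Mq^2\le d_0^2$ and $d_M\le d_0$, so $r_0\le d_0$. The path from $\x_0$ to a point of test $m$ consists of safe steps, of tests with distinct indices below $m$, and of part of test $m$. By \eqref{eq:step}, such a point has
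\[
d_t^2\le d_0^2+\sum_{l\le m}r_l^2\le d_0^2+\tfrac43r_m^2 .
\]
If test $m$ escapes, then $4r_m<d_t+d_0\le2d_0+2r_m$, so $r_m<d_0$. When the loop ends, either $j=0$ or test $j-1$ has escaped. Hence $r\le Kd_0$. The final run starts at squared distance at most $d_0^2+\frac43r^2$ and adds at most $r^2$. This proves the first sentence.

For the rest we apply Lemma~\ref{lem:v} with $\omega=10d_0/\sqrt M=d_0/(2\sqrt T)$. There are three cases.
\begin{enumerate}
\item Suppose $r\ge d_0/16$. The steps of the final run have length at most $d_0/\sqrt M$. If they all had $v_t>\omega$, each would decrease the squared distance by at least $19rd_0/(KM)$, for a total of $19Krd_0$. But the run starts at squared distance at most $16rd_0+\frac43Krd_0\le10Krd_0$. So some $v_\tau\le\omega$.

\item Suppose $r<d_0/16$ and $j<J$. Test $j$ did not escape, so its points have $|d_t-d_0|\le4r<d_0/4$. Summing \eqref{eq:step} over the test gives
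\[
\frac{2r}{\sqrt M}\sum_tv_t\le16rd_0+r^2\le17rd_0 .
\]
Thus one of its $M$ steps has $v_\tau\le\omega$.

\item Suppose $r<d_0/16$ and $j=J$. Then $r\ge(R+1)r_0$. The safe iterate with $q_\tau=q$ has $p_\tau\le(R+1)q\le r/\sqrt M\le\omega$. Moreover, $d_0\ge d_\tau\ge d_M\ge d_0-2r_0\ge3d_0/4$.\qedhere
\end{enumerate}
\end{proof}

The third term of $B_T$ involves a second unknown scale, $G/\alpha$. Finding it takes no restarts, because strong convexity pulls the iterate back after a bad guess.

\begin{lemma}\label{lem:sc}
Under \eqref{eq:bad}, $B_T\ne G^2/(\alpha T)$.
\end{lemma}
\begin{proof}
Suppose $B_T=G^2/(\alpha T)$, and put $a=G/\alpha$. Comparing with the first term of $B_T$ gives $a\le d_0\sqrt T$, and \eqref{eq:std} gives $d_0\le a$.

If $r<d_0/16$, Lemma~\ref{lem:scale} gives $\frac9{32}\alpha d_0^2\le h_\tau\le Gd_0/(2\sqrt T)$. Then $d_0\le\frac{16}9a/\sqrt T$ and $h_\tau\le\frac89B_T$, contrary to \eqref{eq:bad}. Therefore
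\[
d_0/(16K)\le\bar\ell\le d_0 .
\]

Lemma~\ref{lem:v} gives $v_t\ge\min\{d_0,h_t/G\}$. We also know that $h_t/G>a/T$, that $h_t/G\ge d_t^2/(2a)$ and that $d_0\ge a/T$. Put $\bar a=2K^2a$. In the region $d_t^2\le2\bar ad_0$, these facts yield
\begin{equation}\label{eq:growth}
v_t\ge\frac aT,\qquad v_t\ge\frac{d_t^2}{2\bar a},\qquad\text{and hence}\qquad d_t\le2K\sqrt T\,v_t .
\end{equation}
A step of length $\ell\le d_0$ from this region satisfies
\begin{equation}\label{eq:contract}
d_+^2\le(1-\ell/\bar a)\,d_t^2+\ell^2\le2\bar ad_0 .
\end{equation}
Algorithm~\ref{alg:sc} starts in the region by Lemma~\ref{lem:scale}, so it stays there. Let $c^\star=32K^3a=16K\bar a$. In Claims 1 and 2, the index $t$ refers to the points $\y_t$ of one trial.

{\bf Claim 1: a tested value $c\ge c^\star$ is not low.} We show by induction that $d_t^2\le4c^2/t$. If $t\le2c/\bar\ell$, which includes $t=1,2$, then $4c^2/t\ge2c\bar\ell\ge2\bar ad_0\ge d_t^2$. For larger $t$, the step into $\y_t$ has length $2c/t$. Since $c\ge\bar a$, \eqref{eq:contract} gives
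\[
d_t^2\le\Big(1-\frac2t\Big)\frac{4c^2}{t-1}+\frac{4c^2}{t^2}\le\frac{4c^2}t .
\]
So all $\y_t$ with $t\ge M'$ lie within $2c/\sqrt{M'}$ of $\x^\star$, and $c$ is not low.

{\bf Claim 2: a tested value $c\le2c^\star$ is low.} Here $2c/M'\le a/(16KT)\le\bar\ell$. The last $M'$ steps therefore have lengths in $[c/M',2c/M']$. Let $\tau$ minimize $v_t$ among them. If $c$ is not low, summing \eqref{eq:step} gives
\[
2cv_\tau\le d_{M'}^2-d_{2M'}^2+\frac{4c^2}{M'}\le\frac{8c\,d_{M'}}{\sqrt{M'}}+\frac{4c^2}{M'} .
\]
Using $d_{M'}\le d_\tau+4c/\sqrt{M'}$ and then \eqref{eq:growth}, we obtain the contradiction
\[
v_\tau\le\frac{4d_\tau}{\sqrt{M'}}+\frac{18c}{M'}\le\frac{v_\tau}{10}+\frac{3a}{10T}\le\frac25v_\tau .
\]

{\bf Claim 3: $c_0<c^\star$ and $c_{J'}>2c^\star$.} The first $M$ iterates of Algorithm~\ref{alg:scale} have $d_t\le d_0$, so $p_t\ge h_t/G$. Thus $(R+1)q>a/T$, which gives $c_{J'}>2c^\star$. By \eqref{eq:safe} these iterates also satisfy
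\[
d_{t+1}^2\le d_t^2-\frac{d_t^4}{4a^2(R+1)},\qquad\text{so}\qquad
\frac1{d_{t+1}^2}\ge\frac1{d_t^2}+\frac1{4a^2(R+1)} .
\]
Hence $\frac M2q^2\le d_{M/2}^2\le8a^2(R+1)/M$. So $q\le4a\sqrt{R+1}/M$, which gives $c_0<c^\star$.

By the three claims, the bisection maintains $c_i<c^\star$ and $c_j>2c^\star$. It ends with $c_j=2c_i$, a contradiction.
\end{proof}

In Algorithm~\ref{alg:lin}, $1/b$ is a step size of Barzilai and Borwein \cite{BB}. Using observed curvature in place of a line search follows \cite{MM}.

\begin{lemma}\label{lem:lin}
Under \eqref{eq:bad}, $B_T\ne\beta d_0^2(1-\frac\alpha{2\beta})^T$.
\end{lemma}
\begin{proof}
Suppose equality holds, and put $\kappa=\beta/\alpha$ and $\gamma=1-\frac1{2\kappa}$. We have $B_T<h_0\le\beta d_0^2/2$ and $B_T\le2\beta d_0^2/T$. So $2^{-T/\kappa}\le\gamma^T\le\min\{1/2,2/T\}$, which gives
\begin{equation}\label{eq:kappa}
\kappa\le T,\qquad\kappa\log T\le2T .
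\end{equation}
Algorithm~\ref{alg:sc} takes at most $2M'H$ steps, each of length at most $d_0$. After the safe step of Algorithm~\ref{alg:lin}, the distance $D$ to $\x^\star$ therefore satisfies $D^2\le(4K^2+2M'H)d_0^2\le2^{13}K^4HTd_0^2$.

By \eqref{eq:mono}, $\alpha\le b\le\beta$, so $\frac1{2\beta}\le\eta\le\frac1{2\alpha}$ throughout. A step with $\eta b\le1$ has $\Delta\x=-\eta\nabla_t$ and
\[
\|\nabla_{t+1}\|^2=\|\nabla_t\|^2-\Big(\frac2\eta-b\Big)\langle\Delta\g,\Delta\x\rangle\le(1-\alpha\eta)\|\nabla_t\|^2\le\gamma\|\nabla_t\|^2 .
\]
A step with $\eta b>1$ replaces $\eta$ by $\eta'=1/(2b)<\eta/2$, so there are at most $\log\kappa$ such steps. Since $\|\Delta\g\|\le b\|\Delta\x\|$, each of them has
\[
\|\nabla_{t+1}\|\le(1+\eta b)\|\nabla_t\|\le\frac\eta{\eta'}\|\nabla_t\| .
\]
The factors $\eta/\eta'$ telescope to at most $\kappa$. The initial gradient norm is at most $\beta D$, and $\gamma^{-\log\kappa}\le\kappa$. After $L=30KHT$ steps, \eqref{eq:std} therefore bounds the error by
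\[
\frac{\kappa^2\beta^2D^2}{2\alpha}\,\gamma^{L-\log\kappa}\le\kappa^4\beta D^2\gamma^L\le B_T\cdot2^{13}K^4HT^5\,e^{-(L-T)/(2\kappa)} .
\]
By \eqref{eq:kappa}, $2\kappa\log(2^{13}K^4HT^5)\le T(46+8\log K+2\log H)\le L-T$. So the error is at most $B_T$, contrary to \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Whichever term attains $B_T$, one of Lemmas~\ref{lem:scale}--\ref{lem:lin} contradicts \eqref{eq:bad}. This proves the error bound.

The following counts do not use \eqref{eq:bad}. By the recursion for $A$, the loop of Algorithm~\ref{alg:scale} maintains $j-i\le A(n,u)$. It therefore stops after at most $n_0$ tests, and at the latest after the $w$-th test that does not escape. A restart is needed only when such a test is followed by another test, so there are at most $w-1\le k$ restarts. The total number of steps is $O(T(n_0+K^4H))$, which is $O(TP)$ by Lemma~\ref{lem:count} in the appendix.
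\end{proof}

If an interval $[\rho,R\rho]$ containing $d_0$ is given instead of $\ftil$, run Algorithm~\ref{alg:scale} with $r_0=\rho$ and no safe steps. The proof of Lemma~\ref{lem:scale} then does not need \eqref{eq:bad}, and its third case cannot occur. Together with Theorem~\ref{thm:lower}, this shows that the optimal error after $N$ steps on $G$-Lipschitz functions is $\Theta(Gd_0\sqrt{P/N})$, once $R$ and $N/P$ exceed absolute constants.

\subsection{Analysis: the lower bound}

We use a resisting oracle that adds a fresh coordinate to each subgradient, as in Nemirovski and Yudin \cite{NY}. The function consists of a valley and several walls. Descending the valley at a new scale takes $\Omega(T)$ steps whose sizes belong to that scale. When the rule descends at too large a scale, the oracle builds a wall, which is too shallow to lead the iterate back.

Set
\[
\lambda=\frac{10}{\sqrt T},\quad \mu=\frac\lambda{4\Lambda},\quad \Gamma=\Lambda^3,\quad
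E=\lfloor72\lambda^2N\rfloor,\quad I=6A(E,w)-4,\quad \ftil=-\Gamma^I .
\]
Then $\lambda\le1$, $\lambda^2N\le P\le\Lambda$ and $E\le P/72$. By Lemma~\ref{lem:count}, for $R\ge R_0$,
\begin{equation}\label{eq:param}
10\,\Gamma^I\le R,\qquad\text{and}\qquad E<w\ \text{ unless }\ w=k+1 .
\end{equation}

Write points as $\x=(s,\y,\z)\in\reals\times\reals^{N+1}\times\reals^{N+1}$, with $\x_0=0$. Let $\e_0,\dots,\e_N$ be the standard basis of $\reals^{N+1}$, and let $\hat\y=\y/\|\y\|$, with $\hat 0=0$. Define two convex functions and, for each query $\x_t=(s_t,\y_t,\z_t)$, two linear functions:
\begin{align*}
V(\x)&=\lambda(\|\y\|-s), & V_t(\x)&=\langle\e_t+\lambda\hat\y_t,\y\rangle-\lambda s,\\
U(\x)&=\mu(\|\z\|+s), & U_t(\x)&=\langle\e_t+\mu\hat\z_t,\z\rangle+\mu s .
\end{align*}
We call $V$ the \emph{valley}. A \emph{wall} is a function $\theta U-b$ with $0<\theta\le1$ and $b>0$. The oracle answers query $t$ with the value and gradient of a \emph{cut}. The cut is either $V_t$ (a \emph{valley query}) or $\theta U_t-b$ for some wall (a \emph{wall query}).

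The queries form a tree, in which $\x_{\pi(t)}$ is the parent of $\x_{t+1}$. By induction, $\y_t$ and $\z_t$ are supported on the indices of the strict ancestors of $\x_t$. In particular, $V_t(\x_t)=V(\x_t)$ and $U_t(\x_t)=U(\x_t)$. After a nonzero step, the nonzero coordinate of largest index determines the parent and the step size. So a point is repeated only through a zero step or a repeated step. We give it its old answer and identify it with the earlier query.

The next two lemmas hold however the oracle chooses among the cuts. The first says that no step size, however large, lifts a cut above the function it was taken from.

\begin{lemma}\label{lem:cuts}
For all queries $\x_t$ and $\x_j$, we have $V_t(\x_j)\le V(\x_j)$ and $U_t(\x_j)\le U(\x_j)$.
\end{lemma}
\begin{proof}
Fix $t$ and let $\g=\e_t+\lambda\hat\y_t$. We show $\langle\g,\y\rangle\le\lambda\|\y\|$ by induction along the path to $\x_j$. It holds at $\x_0$, and steps from wall queries leave $\y$ unchanged. A step of size $\eta$ from a valley query $\x_i$ produces
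\[
\y'=c\,\hat\y_i-\eta\e_i,\qquad\|\y'\|^2=c^2+\eta^2,
\]
where $c=\|\y_i\|-\eta\lambda$ if $\y_i\ne0$, and $c=0$ otherwise.

If $t\ge i$, then $\langle\e_t,\y'\rangle\le0$, and the claim follows from Cauchy--Schwarz. If $t<i$, then $\langle\g,\y'\rangle=c\langle\g,\hat\y_i\rangle$. For $c\ge0$, this is at most $c\lambda\le\lambda\|\y'\|$ by induction. For $c<0$ we have $|c|\le\eta\lambda$, and so
\[
\langle\g,\y'\rangle\le|c|\sqrt{1+\lambda^2}\le\lambda\sqrt{\eta^2+c^2}=\lambda\|\y'\| .
\]
The argument for $U$ is the same, with $\z,\mu,\theta\eta$ in place of $\y,\lambda,\eta$.
\end{proof}

For a query $\x$, consider the sizes $\eta$ of the steps taken from valley queries on the path to $\x$. Let $S$ be their sum and $F$ their Euclidean norm. Define the \emph{scale} $\sigma(\x)=\lambda^2S$. The scale never decreases along a path.

\begin{lemma}\label{lem:path}
Every query $\x$ satisfies
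\[
V(\x)\ge-\sigma(\x),\qquad V(\x)\ge\lambda F-2\sigma(\x),\qquad U(\x)\ge\frac{\sigma(\x)}{4\Lambda}\ge0 .
\]
If no strict ancestor of $\x$ is a wall query, then $U(\x)=\sigma(\x)/(4\Lambda)$.
\end{lemma}
\begin{proof}
Let $S'$ and $F'$ be the sum and norm of the numbers $\theta\eta$ over the steps from wall queries on the path. The fresh coordinates are orthogonal, so
\[
s=\lambda S-\mu S',\qquad\|\y\|\ge F-\lambda S,\qquad\|\z\|\ge F'-\mu S' .
\]
This gives both bounds on $V$. Also $\mu S'\le\mu\sqrt NF'\le F'/4$, so $\|\z\|+s\ge\lambda S$, with equality if there are no wall steps. Finally, $\mu\lambda S=\sigma(\x)/(4\Lambda)$.
\end{proof}

{\bf The oracle.} It keeps a function $\Phi$, which is the maximum of $V$ and the walls built so far, and integers $\lo,\hi,n,u$. Initially $\Phi=V$ and $(\lo,\hi,n,u)=(0,I,E,w)$. From now on $\theta=2^{u-w}$ denotes the coefficient of the next wall, so that $\theta\ge1/\Lambda$ while $u\ge0$. There are two invariants:
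\begin{enumerate}
\item[(I1)] $n,u\ge0$ and $\hi-\lo=6A(n,u)-4$. In particular, $\hi\ge\lo+2$.
\item[(I2)] Every answered query $\x$ has reported value $\Phi(\x)$, and $\Phi(\x)\ge\theta U(\x)-\Gamma^{\lo}$.
\end{enumerate}
A new query $\x$ is \emph{critical} if $\Phi(\x)<\theta U(\x)-\Gamma^{\lo}$. On a critical query the oracle computes
\[
m=\lo+6A(n-1,u-1)-2,
\]
decreases $n$ by one, and does one of the following.
\begin{itemize}
\item If $\sigma(\x)<\Gamma^m$, it \emph{concedes}: $\lo\leftarrow m+2$.
\item If $\sigma(\x)\ge\Gamma^m$, it \emph{builds a wall}: $\Phi\leftarrow\max\{\Phi,\ \theta U-\Gamma^{m-2}\}$, then $\hi\leftarrow m-2$ and $u\leftarrow u-1$.
\end{itemize}
Whether or not $\x$ is critical, the oracle then answers with the cut of a piece that attains $\Phi(\x)$.

\begin{lemma}\label{lem:oracle}
Whenever a critical query arrives, $n\ge1$ and $u\ge1$. The invariants hold throughout.
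\end{lemma}
\begin{proof}
We use induction over the queries. A query that is not critical preserves the invariants. When $n,u\ge1$, the recursion for $A$ shows that both updates preserve (I1), that $\lo$ does not decrease and that $\hi$ does not increase. Let $\x$ be critical, and write $\sigma=\sigma(\x)$.

{\bf Claim 1: if a wall exists, then $U(\x)<\Lambda\Gamma^{\hi}$ and $\sigma<\Gamma^{\hi+1}$.} The latest wall is $2\theta U-\Gamma^{\hi}$, and its value at $\x$ is at most $\Phi(\x)<\theta U(\x)$. So $U(\x)<\Gamma^{\hi}/\theta\le\Lambda\Gamma^{\hi}$. By Lemma~\ref{lem:path}, $\sigma<4\Lambda^2\Gamma^{\hi}\le\Gamma^{\hi+1}$.

{\bf Claim 2: $U(\x)\le\sigma$.} If no strict ancestor is a wall query, this follows from Lemma~\ref{lem:path}. Otherwise let $\x'$ be the first wall query on the path, answered from the wall $\theta'U-b'$. Let $\lo',\hi'$ be the state when it was answered. Then $b'\ge\Gamma^{\hi'}$, and (I2) gave $\theta'U(\x')-b'\ge-\Gamma^{\lo'}$. Hence $U(\x')\ge\Gamma^{\hi'}/2\ge\Gamma^{\hi}/2$. By Lemma~\ref{lem:path} and Claim 1,
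\[
\sigma\ge\sigma(\x')=4\Lambda U(\x')\ge2\Lambda\Gamma^{\hi}>U(\x).
\]

Criticality and Claim 2 give $V(\x)<\sigma-\Gamma^{\lo}$. The two bounds on $V$ in Lemma~\ref{lem:path} then yield
\begin{equation}\label{eq:crit}
\sigma>\Gamma^{\lo}/2,\qquad F<3\lambda S .
\end{equation}

{\bf Claim 3: $n\ge1$.} Among the steps counted in $S$, those larger than $36\lambda^2S$ contribute at most $F^2/(36\lambda^2S)\le S/4$. Those smaller than $S/(4N)$ contribute at most $S/4$. So at least $1/(72\lambda^2)$ steps have sizes in the window
\[
[\,S/(4N),\ 36\lambda^2S\,].
\]
The ratio of its endpoints is $144\lambda^2N\le144\Lambda<\Gamma$.

Next, the scales of any two critical queries so far, $\x$ included, differ by a factor of at least $\Gamma$. Let the earlier one have threshold $m$. If the oracle conceded, the earlier scale is below $\Gamma^m$, and the later exceeds $\Gamma^{m+2}/2$ by \eqref{eq:crit}. If it built a wall, the earlier scale is at least $\Gamma^m$, and the later is below $\Gamma^{m-1}$ by Claim 1.

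The windows of different critical queries are therefore disjoint. There are at most $N$ steps, so there are at most $E$ critical queries, $\x$ included. Thus $n\ge1$.

{\bf Claim 4: $u\ge1$.} Suppose a query causes a wall to be built with threshold $m$. All its descendants have scale at least $\Gamma^m$, while from then on $\hi\le m-2$. By Claim 1, none of them is critical. So the rule must restart before the next critical query. If $u=0$, then $w$ walls have been built and the rule has restarted at least $w$ times. Also $w\le E$, so $w=k+1$ by \eqref{eq:param}. This exceeds the budget.

It remains to check (I2). If the oracle concedes, the condition on earlier queries only weakens. For the new query, Lemma~\ref{lem:path} and Claim 2 give
\[
\Phi(\x)\ge-\sigma\ge\theta U(\x)-2\sigma\ge\theta U(\x)-\Gamma^{m+2}.
\]
If it builds a wall, then $m-2\ge\lo$, so by (I2) the wall does not change $\Phi$ at any earlier query. Halving $\theta$ weakens the condition there, because $U\ge0$ at queries. At $\x$, with $\theta$ denoting the value before halving, we have $\frac\theta2U(\x)\ge\sigma/(8\Lambda^2)\ge\Gamma^{m-2}$. So the new wall is at least $\frac\theta2U(\x)$ at $\x$, and (I2) holds.
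\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the rule against the oracle, and let $\bar s$ be the first coordinate of its output $\xbar$. Using the final state, set
\[
b=\begin{cases}\Gamma^{\lo}&\text{if }\theta\mu\bar s\ge\Gamma^{\lo},\\ \Gamma^{\lo+1}&\text{otherwise.}\end{cases}
\]
Let $f$ be the maximum of $\Phi$, the wall $\theta U-b$, and all the cuts that were used. Every piece is convex with Lipschitz constant at most $\sqrt{1+2\lambda^2}\le2$.

By (I2) and Lemma~\ref{lem:cuts}, $f=\Phi$ at every query, and the cut used there attains this value. So every answer was a true value and a true subgradient of $f$.

Let $s^\star=b/(\lambda+\theta\mu)$ and $\x^\star=(s^\star,0,0)$. The function $\max\{V,\theta U-b\}$ has the unique minimizer $\x^\star$, with value $-\lambda s^\star\ge-b$. The valley cuts take the same value at $\x^\star$. The earlier walls and their cuts are at most $\mu s^\star-\Gamma^{\hi}\le b-\Gamma b\le-b$ there. Hence $\x^\star$ is the unique minimizer of $f$, and
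\[
d_0=s^\star,\qquad f^\star=-\lambda d_0,\qquad b/2\le\lambda d_0\le b .
\]

In the first case of the definition of $b$, we have $f(\xbar)\ge\theta\mu\bar s-b\ge0$. In the second,
\[
f(\xbar)\ge-\lambda\bar s\ge-\frac{\lambda}{\theta\mu}\Gamma^{\lo}\ge-4\Lambda^2\Gamma^{\lo}\ge-\frac b4 .
\]
Either way,
\[
f(\xbar)-f^\star\ge\frac{\lambda d_0}2=\frac{5d_0}{\sqrt T}>2B_T .
\]

Finally, $1\le b\le\Gamma^I$. So $\ftil\le f^\star$ and $B_T=\lambda d_0/5\ge1/10$. By \eqref{eq:param}, $f^\star-\ftil\le\Gamma^I\le RB_T$ and $d_0\in[\frac1{2\lambda},\frac R{2\lambda}]$. Both $\ftil$ and this interval are fixed before the run, so they may be given to the rule.
\end{proof}

\appendix
\section{Elementary counting estimates}

\begin{lemma}\label{lem:count}
The parameters have the following properties.
\begin{enumerate}
\item $P\le\Lambda$, $n_0=O(P)$ and $K^4H=O(P)$.
\item If $\Lambda/\log\Lambda\ge576$ and $E\le P/72$, then \eqref{eq:param} holds.
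\end{enumerate}
\end{lemma}
\begin{proof}
Put $\xi=(\log\Lambda)/w\ge1$ and $Y=(\Lambda/\log\Lambda)^{1/w}$, so that $P=wY$. Since $\Lambda\ge16$, we have $\log\Lambda\le\sqrt\Lambda$ and $Y\ge\sqrt2$.

{\bf Claim 1.} The bound $P\le\Lambda$ is clear for $w=1$. For $w\ge2$, we have $P\le\sqrt\Lambda\log\Lambda\le\Lambda$.

As $\log K\ge\xi/8$,
\[
J+1\le\frac{8(\Lambda+1)}\xi+2\le\frac{16\Lambda}\xi=16wY^w\le(16Y)^w .
\]
For $n\ge w$ we have $A(n,w)\ge\binom nw\ge(n/w)^w$. Hence $n_0\le\lceil16P\rceil$.

Finally, $K^4\le16\cdot2^{\xi/2}$ and $H=O(\log\Lambda)=O(w\xi)$, while
\[
P=\frac{w2^\xi}{(w\xi)^{1/w}}\ge\frac{w2^\xi}{2\xi}.
\]
So $K^4H/P=O(\xi^22^{-\xi/2})=O(1)$.

{\bf Claim 2.} We have $A(E,w)\le\sum_{i\le w}(wY/72)^i/i!$. If $Y\ge72$, this sum is at most $(eY/72)^w\le Y^w/24$.

If $Y<72$, the sum is at most $e^{wY/72}$. The inequality $e^{Y/72}\le\sqrt Y$ holds at both ends of $[\sqrt2,72]$, and hence on the whole interval, since its left side is convex and its right side is concave. So the sum is at most $Y^{w/2}$, which is at most $Y^w/24$ because $Y^w\ge576$.

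In both cases $I\le\Lambda/(4\log\Lambda)$, and so $\Gamma^I\le R^{3/4}\le R/10$. If $w\ne k+1$, then $w=\lfloor\log\Lambda\rfloor$. In that case $Y\le4$, and $E\le wY/72<w$.
\end{proof}

\end{document}
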